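\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\eps}{\varepsilon}
\newcommand{\bd}{\mathbf d}

\title{Random energy model statistics in the\\ Gaussian asymmetric binary perceptron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Krauth and M\'ezard \cite{KM89} predicted that the binary perceptron freezes in the same way as the random energy model (REM). Gong and Li \cite{GL26} recently proved the geometric part of this picture: typical solutions are isolated. We prove REM statistics for the extremes of the asymmetric binary perceptron with Gaussian disorder. At every constraint density, the largest margins converge, after a random centering and a random rescaling of order $n$, to the Poisson process with intensity $e^{-x}dx$. At every margin and every density above capacity, the numbers of ground states and of low excited states asymptotically follow the law of a REM with integer energies and a random, tight parameter. In particular, the number of ground states is tight, and its limit law given the parameter is logarithmic. In both cases the parameter can be read off from the nearly tight constraints of one optimizer. We do not show that it is deterministic. The proof needs no formula for the free energy and no perturbation of the model. Its main idea is that the asymmetry, which obstructs the moment method, allows one to hide an extra weak constraint in the disorder. Since the optimizers are far apart, this constraint acts on them almost independently.
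\end{abstract}

\section{Introduction}

Once the optimal value of a random optimization problem is known to leading order, one asks how many configurations come close to it and how their values are spaced. The simplest answer is given by Derrida's random energy model \cite{Der81}, in which the $2^n$ energies are independent. Its lowest energies form a Poisson process with exponential intensity, and at low temperature its Gibbs measure is carried by a bounded number of individual configurations.

In the binary perceptron the energies are far from independent, since all $2^n$ of them are functions of $O(n^2)$ random variables. Nevertheless, Krauth and M\'ezard \cite{KM89} argued that the model has a frozen phase of REM type, and this was the basis of their formula for the storage capacity. The formula is now a theorem at zero margin \cite{DS25,Hua24,Shm26}. The picture behind it has two parts. The geometric part, sharpened in \cite{HK14}, says that the relevant states are single isolated configurations. For typical solutions it was proved by Gong and Li \cite{GL26}. The statistical part says that the best states are spaced as if their energies were independent. It is the subject of this paper.

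\subsection{Perceptron models}

Let $\Sigma_n=\{-1,+1\}^n$, with Hamming distance $d_H$. Let $g_1,g_2,\dots$ be independent standard Gaussian vectors in $\RR^n$, and let $G=G_m$ have rows $g_1,\dots,g_m$. Throughout, $m=m(n)$ is any sequence with $m/n\to\alpha\in(0,\infty)$. The \emph{field} of a row $g$ at $\sigma\in\Sigma_n$ is $h_g(\sigma)=\ip g\sigma/\sqrt n$, and we write $h_a=h_{g_a}$. The asymmetric binary perceptron (ABP) with margin $\kappa\in\RR$ has solution set
\[
 S_\kappa=\{\sigma\in\Sigma_n:\ h_a(\sigma)\ge\kappa\text{ for all }a\le m\},\qquad Z_\kappa=|S_\kappa|.
\]
Let $\alpha_\star(\kappa)<\infty$ be the infimum of the densities at which $S_\kappa$ is empty with high probability (w.h.p.). By \cite{DS25,Hua24,Shm26}, $\alpha_\star(0)\approx0.833$.

There are two classical ways to turn the ABP into an optimization problem \cite{GD88,KM89}. The first is to maximize the \emph{margin}
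\[
 \kappa(\sigma)=\min_{a\le m}h_a(\sigma).
\]
The best configurations are then the last solutions to survive as the required margin is raised. The second is to fix $\kappa$, take $\alpha>\alpha_\star(\kappa)$, and minimize the \emph{energy}
\[
 H(\sigma)=|\{a\le m:\ h_a(\sigma)<\kappa\}|,\qquad H_*=\min_\sigma H(\sigma).
\]
This is the Hamiltonian for which \cite{KM89} predicted a frozen phase.

\subsection{Random energy model statistics}

Poisson limits are usually proved by computing the moments of the number of near-optimal configurations. Moments are effective for the symmetric perceptron, whose constraints are $|h_a(\sigma)|\le\kappa$ \cite{APZ19,PX24,ALS21}, and Sah and Sawhney \cite{SS23} found the limit law of its threshold. For the ABP, the expected number of solutions is still exponentially large at the capacity $\alpha_\star(0)$. The results on the capacity \cite{DS25,Hua24,Shm26}, on sharp thresholds \cite{Xu21,NS23} and on the free energy \cite{Ope26} locate the optimum to leading order, and do not resolve individual configurations. Our theorems work at the scale of individual configurations.

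Rank $\Sigma_n$ as $\sigma^1,\sigma^2,\dots$ by decreasing margin, and put $\kappa_i=\kappa(\sigma^i)$. Let $\kappa_i=\kappa_{i,1}<\kappa_{i,2}<\cdots$ be the sorted fields at $\sigma^i$. We record the spacings between the best margins, and those between the tightest constraints of each configuration:
\[
 D_{i,0}=n\,i\,(\kappa_i-\kappa_{i+1}),\qquad D_{i,j}=n(\kappa_{i,j+1}-\kappa_{i,j})\qquad(i,j\ge1).
\]

\begin{theorem}\label{thm:margin}
Let $\alpha>0$ and let the disorder be Gaussian. There are integers $J_n\to\infty$ such that the random variables
\[
 \theta_n=\frac{J_n}{n(\kappa_{1,J_n+1}-\kappa_1)}
\]
are tight in $(0,\infty)$, and $(\theta_nD_{i,j})_{i\ge1,j\ge0}$ converges in law to an array of independent $\mathrm{Exp}(1)$ variables. In every joint subsequential limit, this array is independent of $\theta_n$ and of the overlaps $\ip{\sigma^i}{\sigma^{i'}}/n$. Moreover, there are random centerings $b_n=b_n(G)$ such that
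\[
 \sum_{\sigma\in\Sigma_n}\delta_{n\theta_n(\kappa(\sigma)-b_n)}
\]
converges in law to the Poisson process with intensity $e^{-x}dx$.
\end{theorem}

Convergence of arrays always refers to finite-dimensional distributions. In words, as the required margin rises, the last solutions die independently and at a common rate $n\theta_n$. This rate is the density of nearly tight constraints at any one of them. The parameter cancels in ratios. For instance, for every $\alpha>0$ and $x\ge0$,
\[
 \PP\bigl(\kappa_1-\kappa_2>x(\kappa_2-\kappa_3)\bigr)\longrightarrow\frac2{2+x}.
\]

Since $H$ is integer valued, it has to be compared with a REM with integer energies. For $\beta>0$, take a Poisson process on $\RR$ with intensity $\beta e^{\beta x}dx$, shift it by an independent uniform variable on $[0,1]$, and round its points up. Let $\mathsf P_\beta$ be the law of the occupation numbers, starting from the lowest occupied level. The expected number of levels with exactly $k$ points at or below them is $1/(\beta k)$, and the depths of these points are independent and geometric. Hence, for $k_0\ge1$ and $k=k_0+\dots+k_j$,
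\begin{equation}\label{eq:rem}
 \mathsf P_\beta(k_0,\dots,k_j)=\frac{(k-1)!}{\beta}\prod_{i=0}^j\frac{\bigl((1-e^{-\beta})e^{-\beta(j-i)}\bigr)^{k_i}}{k_i!}.
\end{equation}
For the perceptron, put
\[
 N_j=|\{\sigma:H(\sigma)=H_*+j\}|,\qquad
 M^\pm(\sigma)=\Bigl|\Bigl\{a:\ 0\le\pm(h_a(\sigma)-\kappa)\le\frac{\log n}n\Bigr\}\Bigr|.
\]
Let $\beta_n=\log(M^+/M^-)$, evaluated at a uniformly random ground state (and $\beta_n=1$ if $M^+M^-=0$).

\begin{theorem}\label{thm:energy}
Let $\kappa\in\RR$, $\alpha>\alpha_\star(\kappa)$, and let the disorder be Gaussian. Then $\beta_n$ is tight, and its subsequential limits lie in $(0,\infty)$ almost surely. Along any subsequence on which $\beta_n$ converges in law to some $\beta$, the sequence $(\beta_n,N_0,N_1,\dots)$ converges in law, and the limit of $(N_j)_{j\ge0}$ has conditional law $\mathsf P_\beta$ given $\beta$. In particular, in the limit
\[
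 \PP(N_0=k\mid\beta)=\frac{(1-e^{-\beta})^k}{k\beta}\qquad(k\ge1).
\]
Moreover, there are $c,\delta>0$ such that for every fixed $x$, w.h.p.\ every $\sigma$ with $H(\sigma)\le H_*+x$ satisfies
\begin{equation}\label{eq:steep}
 H(\tau)\ge H(\sigma)+c\sqrt{n\,d_H(\sigma,\tau)}\qquad\text{whenever }d_H(\sigma,\tau)\le\delta n.
\end{equation}
\end{theorem}

We also control all deeper levels, and so obtain the Gibbs weights at low temperature.

\begin{corollary}\label{cor:gibbs}
In each of the two settings above there is $T_0>0$ such that the following holds for $0<T<T_0$. Along any subsequence on which $\theta_n\to\theta$ in law, the ranked weights of the measure proportional to $e^{n\kappa(\sigma)/T}$ converge in law in $\ell^1$, and given $\theta$ the limit is Poisson--Dirichlet with parameter $\theta T<1$. Along any subsequence on which $\beta_n\to\beta$ in law, the ranked weights of the measure proportional to $e^{-H(\sigma)/T}$ converge in the same sense to those of the model $\mathsf P_\beta$.
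\end{corollary}

The parameters $\theta_n$ and $\beta_n$ are explicit, but they are random. The replica method suggests that they converge to constants, namely minus the derivative of the entropy in the margin and the inverse freezing temperature. We prove neither their concentration nor these values, and we do not claim that $T_0$ is the freezing temperature. Some assumption on the disorder is needed in Theorem~\ref{thm:margin}, because with $\pm1$ entries all margins lie on a lattice of spacing $2/\sqrt n$.

\subsection{Outline of the proof}

We describe the proof for margins. Strong freezing implies that the best few configurations are at linear distance from each other. From this we deduce that no constraint is nearly tight at two of them. Moving a nearly tight constraint by $O(1/n)$ then affects only one configuration, and the Gaussian density is flat on this scale. It follows that, above the level $\kappa_{L+1}$, the fields of the best $L$ configurations form independent Poisson processes. This local argument gives each $\sigma^i$ its own random rate $\theta_i$, and the main problem is to show that the rates coincide.

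Let $u$ be the direction of $\sum_ag_a$. We append a new row whose mean is a large constant multiple of $u$. About $m$ old rows have independent-looking Gaussian projections on $u$, so the new row is lost among them. The resulting matrix is $o(1)$-close in total variation to $G_{m+1}$. Because the model is asymmetric, all the best configurations have the same positive projection on $u$. The new row is therefore a very weak constraint, and removes each of them with the same small probability $q$. Since they are far apart, it removes two of them with probability $o(q)$.

The law of the extremes thus does not depend on $q$. The term of first order in $q$ shows that $\theta_1$ and $\theta_2$ have the same law. On the other hand, of two independent Poisson processes, the one with the smaller rate is more likely to have the larger first point. These two facts are compatible only if $\theta_1=\theta_2$.

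For energies, moving a nearly tight constraint across $\kappa$ gives a detailed balance relation, and the hidden row raises energies by one instead of removing configurations. Here we must first prove \eqref{eq:steep}, since \cite{GL26} concerns solutions only.

\subsection{Discussion and related work}

\paragraph{Freezing.}
Strong freezing was proved for the symmetric perceptron in \cite{PX24,ALS21} and for general perceptrons in \cite{GL26}. We use the Poissonization and FKG argument of \cite{GL26} in Lemmas~\ref{lem:GL} and~\ref{lem:energyapriori}. The proof of \eqref{eq:steep} uses a partition function restricted to nonnegative overlaps, an idea from the first version of \cite{GL26}. Freezing in the presence of errors is studied with methods of physics in \cite{Hor92,MPZ26}.

\paragraph{Poisson limits from invariance.}
REM statistics are known for number partitioning \cite{BCP01,BCMN09} and for the deepest critical points of the pure spherical $p$-spin model \cite{SZ17}. In both cases the first moment gives the right location of the extremes. Characterizing exponential Poisson processes by an invariance goes back to Liggett \cite{Lig78} and to Ruzmaikina and Aizenman \cite{RA05}; see also \cite{AA09,BL16,SZ17}. Our hidden constraint is a relative of stochastic stability \cite{AC98}. It requires no averaging over a parameter, which is why the theorems hold at each fixed density.

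\section{Hidden constraints}\label{sec:hidden}

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function. The constants $c,C>0$ do not depend on $n$ and may change from line to line. Since $m$ is any sequence with $m/n\to\alpha$, all statements also apply to $G_{m+k}$ for fixed $k\in\mathbb Z$. A subset of $\Sigma_n$ is \emph{$\delta$-separated} if its points are at pairwise distance more than $\delta n$. We always take $\delta\le1/4$. Define
\[
 u=u(G)=\frac{\sum_ag_a}{\norm{\sum_ag_a}},\qquad
 \chi(\sigma)=\frac{\ip u\sigma}{\sqrt n}=\frac{\sum_ah_a(\sigma)}{\norm{\sum_ag_a}}.
\]
Outside an event of probability $e^{-cn}$, the norm $\norm{\sum_ag_a}$ is within a factor $2$ of $\sqrt{mn}$. Appending a row of norm $O(\sqrt n)$ then changes $u$ by $O(n^{-1/2})$. If $d_H(\sigma,\tau)>\delta n$ and $\chi(\sigma),\chi(\tau)\ge\chi_0>0$, then
\begin{equation}\label{eq:overlap}
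 2\chi_0^2-1\le\ip\sigma\tau/n\le1-2\delta,
\end{equation}
so the fields of an independent row at $\sigma$ and $\tau$ have a bounded joint density.

We recall some standard tools.

\begin{lemma}[{FKG inequality \cite{Har60}, \cite[Theorem 20.4]{LP17}}]\label{lem:fkg}
If $F_1$ is bounded and increasing and $F_2$ is bounded and decreasing, then $\EE F_1F_2\le\EE F_1\,\EE F_2$. This holds for functions of independent real variables, with the coordinatewise order. It also holds for functions of a Poisson process, with the order in which one goes up by adding points in a fixed measurable set or deleting points outside it.
\end{lemma}

Let $\Pi$ be the Poisson process of rows whose intensity is $m$ times the standard Gaussian measure. Since $\PP(|\Pi|=m)\ge1/(3\sqrt m)$, every symmetric function $F\ge0$ of the rows satisfies
\begin{equation}\label{eq:depoisson}
 \EE F(G_m)\le3\sqrt m\,\EE F(\Pi).
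\end{equation}

\begin{lemma}\label{lem:survive}
Let $A$ be $\delta$-separated and let $g$ be a standard Gaussian vector.
\begin{enumerate}
\item[(a)] If $\delta\log|A|\ge C$, then $\max_{\sigma\in A}h_g(\sigma)\ge c\sqrt{\delta\log|A|}$ with probability at least $1/2$. Here $c,C$ are absolute constants.
\item[(b)] For $\ell\le B$, the probability that at most $K$ points of $A$ have $h_g\ge\ell$ is at most $C(\delta,B,K)|A|^{-\delta/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from Sudakov's minoration, since the maximum has variance at most $1$. For (b), split $A$ into $K+1$ nearly equal groups, so that it suffices to take $K=0$. By Slepian's inequality we may replace the fields by $\sqrt{1-2\delta}\,z_0+\sqrt{2\delta}\,z_i$, $1\le i\le|A|$, with independent standard normal $z_i$. If all of these are below $B$, then either $\max_{i\ge1}z_i\le\sqrt{\log|A|}$ or $\sqrt{1-2\delta}\,z_0\le B-\sqrt{2\delta\log|A|}$. Both events have probability $O(|A|^{-\delta/2})$.
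\end{proof}

A \emph{statistic} is a measurable function of a matrix that is invariant under permutations of its rows. It may also depend on a uniformly random order of $\Sigma_n$, used to break ties, which is independent of the rows and the same for all $m$.

\begin{lemma}\label{lem:hide}
Let $v$ be an $\RR^n$-valued statistic with $\norm v\le C$, such that $\norm{v(G_m)-v(G_{m-1})}\to0$ in probability. Insert the row $g_{m+1}+v(G_m)$ into $G_m$ at a uniformly random position. The resulting matrix, jointly with the tie-breaking order, is $o(1)$-close in total variation to $G_{m+1}$.
\end{lemma}

\begin{proof}
Let $v_a$ be the value of $v$ on $G_{m+1}$ with row $a$ deleted. The density of the new law with respect to that of $G_{m+1}$ is
\[
 \Lambda=\frac1{m+1}\sum_{a=1}^{m+1}\Lambda_a,\qquad\Lambda_a=\exp\bigl(\ip{g_a}{v_a}-\norm{v_a}^2/2\bigr).
\]
Each $\Lambda_a$ has mean $1$ and bounded moments of all orders. Let $v^\circ$ be the value of $v$ with rows $1$ and $2$ both deleted, and define $\Lambda_1^\circ,\Lambda_2^\circ$ using $v^\circ$ in place of $v_1,v_2$. Conditioning on $v^\circ$ gives $\EE\Lambda^\circ_1\Lambda^\circ_2=1$. For $a=1,2$, the row $g_a$ is independent of $(v_a,v^\circ)$, and $\norm{v_a-v^\circ}\to0$ in probability. Hence $\Lambda_a-\Lambda_a^\circ\to0$ in probability, and by the moment bounds also in $L^2$. Therefore $\EE\Lambda_1\Lambda_2\to1$, and $\operatorname{Var}\Lambda\to0$ by symmetry.
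\end{proof}

Now suppose that a ranking $\sigma^1,\sigma^2,\dots$ of $\Sigma_n$ and a level $\ell\in\RR$ are given as statistics. We will take $\ell=\kappa_1$ for margins and $\ell=\kappa$ for energies. A new row \emph{hits} $\sigma$ if its field at $\sigma$ is below $\ell$. We assume that there are $\delta,\chi_0,B>0$ such that for every sequence $m/n\to\alpha$ and every $L$:
\begin{enumerate}
\item[(H1)] w.h.p.\ $\{\sigma^1,\dots,\sigma^L\}$ is $\delta$-separated, $\chi(\sigma^1)\ge\chi_0$ and $|\ell|\le B$;
\item[(H2)] $\chi(\sigma^L)-\chi(\sigma^1)\to0$ in probability;
\item[(H3)] from $G_m$ to $G_{m+1}$, the changes of $\ell$ and $\chi(\sigma^1)$ tend to $0$ in probability.
\end{enumerate}

\begin{proposition}\label{prop:key}
Assume (H1)--(H3), fix $L$, and let $F,F^1,\dots,F^L$ be uniformly bounded statistics. Suppose that for every $\eps>0$, w.h.p.\ $G$ has the following property. Append any row whose fields at $\sigma^1,\dots,\sigma^{L+1}$ differ from $\ell$ by more than $\eps$. Then $F$ is unchanged if none of $\sigma^1,\dots,\sigma^L$ is hit, and becomes $F^j(G)$ if $\sigma^j$, $j\le L$, is the only one of $\sigma^1,\dots,\sigma^{L+1}$ that is hit. Under these assumptions,
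\[
 \sum_{j=1}^L\EE\bigl[F^j(G)-F(G)\bigr]\longrightarrow0.
\]
\end{proposition}

\begin{proof}
Fix $t>0$. Let $v=(\ell+t)u/\chi(\sigma^1)$ if $|\ell|\le B$ and $\chi(\sigma^1)\ge\chi_0$, and $v=0$ otherwise. By (H1) and (H3), Lemma~\ref{lem:hide} applies. By (H2), the row $g+v$, where $g=g_{m+1}$, has field
\[
 \ell+t+h_g(\sigma^i)+o_\PP(1)
\]
at $\sigma^i$. The variables $h_g(\sigma^i)$ are standard normal given $G$. Outside an event whose probability vanishes as $n\to\infty$ and then $\eps\to0$, all these fields for $i\le L+1$ differ from $\ell$ by more than $\eps$, and $\sigma^i$ is hit exactly when $h_g(\sigma^i)<-t$.

Given $G$, this last event has probability $q=\Phi(-t)$. By (H1), the sum of two of the $h_g(\sigma^i)$ has variance at most $4(1-\delta)$. Two such events therefore occur together with probability at most $q'=\Phi(-t/\sqrt{1-\delta})$. Writing $\Delta_n$ for the sum in the statement, we obtain
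\[
 \limsup_{n\to\infty}\bigl|\EE F(G_{m+1})-\EE F(G_m)-q\Delta_n\bigr|\le Cq',
\]
where $C$ does not depend on $t$. Letting $t\to\infty$ shows that $\EE F(G_{m+1})-\EE F(G_m)\to0$. Returning to a fixed $t$, we get $\limsup_n|\Delta_n|\le Cq'/q$, which tends to $0$ as $t\to\infty$.
\end{proof}

\section{Proof of Theorem \ref{thm:margin}}\label{sec:margin}

In this section configurations are ranked by margin. There is $B=B(\alpha)$ such that, for every $L$, w.h.p.\ $-B\le\kappa_L\le\kappa_1\le B$. The upper bound follows from the first moment. For the lower bound, the symmetric perceptron with a large enough fixed margin has a solution w.h.p.\ \cite{APZ19,PX24,ALS21}, and w.h.p.\ flipping any one coordinate of it changes all fields by $o(1)$.

\subsection{Consequences of strong freezing}

Call $\sigma\in S_\ell$ \emph{good} if $\chi(\sigma)\ge\chi_0$ and $S_\ell$ has no other point within distance $\delta n$ of $\sigma$. Ratios are taken to be $0$ when $Z_\ell=0$. The next lemma is the argument of \cite{GL26}, applied to three events.

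\begin{lemma}\label{lem:GL}
There are $\delta,\chi_0,c>0$ such that, for large $n$ and $|\ell|\le B+1$, the expected fraction of $S_\ell$ that is not good is at most $e^{-3c\sqrt n}$, and
\begin{equation}\label{eq:decay}
 \EE[Z_{\ell+y}/Z_\ell]\le3\sqrt m\,e^{-cny}\qquad(0\le y\le1).
\end{equation}
\end{lemma}

\begin{proof}
Use the rows $\Pi$. Given $\sigma\in S_\ell$, they form a Poisson process on $\{g:h_g(\sigma)\ge\ell\}$, and $1/Z_\ell$ is increasing under addition of rows. For decreasing events $\mathcal D_\sigma$, Lemma~\ref{lem:fkg} thus gives
\[
 \EE\frac{|\{\sigma\in S_\ell:\mathcal D_\sigma\}|}{Z_\ell}
 \le\sum_\sigma\PP(\mathcal D_\sigma\mid\sigma\in S_\ell)\,\EE\frac{\ind\{\sigma\in S_\ell\}}{Z_\ell}
 \le\max_\sigma\PP(\mathcal D_\sigma\mid\sigma\in S_\ell).
\]
The event $\{\sigma\in S_{\ell+y}\}$ has conditional probability $\exp(-m(\Phi(\ell+y)-\Phi(\ell)))$. With \eqref{eq:depoisson}, this gives \eqref{eq:decay}.

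If $d_H(\sigma,\tau)=k\le n/2$, the fields at $\sigma$ and $\tau$ are $U\pm V$, for independent centered Gaussians $U,V$ of variances $1-k/n$ and $k/n$. Hence $\PP(h_g(\sigma)\ge\ell>h_g(\tau))\ge c\sqrt{k/n}$. The conditional probability that $\sigma$ has a neighbor in $S_\ell$ within distance $\delta n$ is therefore at most
\begin{equation}\label{eq:union}
 \sum_{1\le k\le\delta n}\binom nke^{-c\sqrt{nk}}\le ne^{-c\sqrt n/2},
\end{equation}
provided that $\delta$ is small.

Finally, let $z$ be standard normal and $c_0=\frac12\EE\max(z,-B-1)>0$. Given $\sigma\in S_\ell$, the sum $\sum_{g\in\Pi}(h_g(\sigma)-\ell)$ is increasing and has mean $m\EE(z-\ell)_+$. By Chernoff's bound, it is more than $c_0m$ below its mean with probability at most $e^{-cn}$. If this does not happen and $|\Pi|=m$, then
\[
 \sum_ah_a(\sigma)\ge m\EE\max(z,\ell)-c_0m\ge c_0m.
\]
When $\norm{\sum_ag_a}\le2\sqrt{mn}$, this gives $\chi(\sigma)\ge c_0\sqrt\alpha/3$. Now apply \eqref{eq:depoisson} and decrease $c$.
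\end{proof}

Let $\Omega$ be the event that, for every multiple $\ell$ of $n^{-3}$ with $|\ell|\le B+1$, all but an $e^{-c\sqrt n}$ fraction of $S_\ell$ is good. By Markov's inequality, $\PP(\Omega^c)\le e^{-c\sqrt n}$ for large $n$.

\begin{lemma}\label{lem:apriori}
For all $L$ and $J$, the following hold.
\begin{enumerate}
\item[(a)] W.h.p.\ $\sigma^1,\dots,\sigma^L$ are $\delta$-separated and satisfy $\chi\ge\chi_0$.
\item[(b)] The variables $n(\kappa_{i,J}-\kappa_{L+1})$, $i\le L$, are tight in $(0,\infty)$.
\item[(c)] Hypotheses (H1)--(H3) hold with $\ell=\kappa_1$.
\item[(d)] There is $C_1$ such that $\displaystyle\lim_{x_0\to\infty}\liminf_{n\to\infty}\PP\bigl(Z_{\kappa_1-x/n}\le e^{C_1x}\text{ for all }x\ge x_0\bigr)=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\xi=m^{-1/2}\sum_ag_a$, a standard Gaussian vector independent of the centered rows. Then
\begin{equation}\label{eq:linear}
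 \kappa(\sigma)=\tilde\kappa(\sigma)+\ip\xi\sigma/\sqrt{mn},
\end{equation}
where $\tilde\kappa$ is the margin for the centered rows.

(a) We argue as in the isolation lemma \cite{MVV87,BV06}. Condition on everything except one coordinate $\xi_k$. The rankings inside the two half-cubes $\{\sigma_k=\pm1\}$ are then fixed. The margins of a given pair, one from each half-cube, are within $y$ of each other with probability at most $y\sqrt{mn}$. Summing over the best $L$ points of each half-cube and over $k$ gives
\begin{equation}\label{eq:isolation}
 \EE\sum_{i<j\le L}d_H(\sigma^i,\sigma^j)\,\ind\{\kappa_i-\kappa_j\le y\}\le nL^2y\sqrt{mn}.
\end{equation}
In particular $\kappa_L-\kappa_{L+1}>n^{-3}$ w.h.p. Then $\{\sigma^1,\dots,\sigma^L\}=S_\ell$ for some level $\ell$ in the definition of $\Omega$, and on $\Omega$ all its points are good.

(b) By (a) and \eqref{eq:isolation}, $\PP(\kappa_L-\kappa_{L+1}\le\eps/n)\le C\eps+o(1)$, which gives tightness at $0$. Suppose next that $h_{m+1}(\sigma^i)\in(\kappa_{L+1},\kappa_{i,J})$. Then in $G_{m+1}$ the configuration $\sigma^i$ is among the best $L$, and row $m+1$ is among its $J$ tightest rows. At most $LJ$ rows play such a role, so exchangeability gives
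\[
 \EE[\Phi(\kappa_{i,J})-\Phi(\kappa_{L+1})]\le LJ/(m+1).
\]
Since $|\kappa_{L+1}|\le B$ w.h.p., this gives tightness at $\infty$.

(c) Only (H2) and (H3) remain. By \eqref{eq:linear}, $\kappa(\sigma)=\tilde\kappa(\sigma)+t\chi(\sigma)$, where $t=\norm\xi/\sqrt m$ is independent of $(\tilde\kappa,\chi)$ and has density $O(\sqrt n)$. The function $\Psi(s)=\max_\sigma(\tilde\kappa(\sigma)+s\chi(\sigma))$ is convex, with slopes in $[-1,1]$. Its second difference $\Psi(s+y)+\Psi(s-y)-2\Psi(s)$ is thus nonnegative, with integral at most $2y^2$. At $s=t$ this difference is at least $y|\chi(\sigma^L)-\chi(\sigma^1)|-(\kappa_1-\kappa_L)$. Taking $y=n^{-3/4}$ and using (b), we get $\chi(\sigma^L)-\chi(\sigma^1)=O_\PP(n^{-1/4})$, which is (H2).

By (a) and Lemma~\ref{lem:survive}(b), some $i\le L$ has $h_{m+1}(\sigma^i)\ge B$ with probability at least $1-CL^{-\delta/2}-o(1)$. The optimizer of $G_{m+1}$ then has margin in $[\kappa_L,\kappa_1]$ and is one of $\sigma^1,\dots,\sigma^L$. Now (H3) follows from (b) and (H2).

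(d) Fix an integer $1\le x\le n$ and put $t=\sqrt{x/n}$. With $\zeta$ an independent copy of $\xi$, let $\xi_s=\xi\cos s+\zeta\sin s$. Let $\Theta(\xi)=n\kappa_1$, viewed through \eqref{eq:linear} as an $(n/\sqrt m)$-Lipschitz function of $\xi$. We have
\[
 \Theta(\xi_t)-\Theta(\xi)=\int_0^t\ip{\nabla\Theta(\xi_s)}{\dot\xi_s}\,ds,
\]
where $\dot\xi_s$ is standard Gaussian and independent of $\xi_s$. By Jensen's inequality, this increment is subgaussian with variance proxy $xn/m$. Hence
\begin{equation}\label{eq:pisier}
 \PP\bigl(\Theta(\xi_t)-\Theta(\xi)\ge x\bigr)\le e^{-cx}.
\end{equation}
Suppose that $\norm\xi_1\le n$ and that $S_{\kappa_1-x/n}$ contains a $\delta$-separated set $A$ with $|A|\ge e^{C_2x}$. Then
\[
 \Theta(\xi_t)-\Theta(\xi)\ge-x+\sqrt{n/m}\,\Bigl(-\frac x2+\frac t2\max_{\sigma\in A}\ip\zeta\sigma\Bigr).
\]
If $C_2$ is large, Lemma~\ref{lem:survive}(a) shows that the right side exceeds $x$ with conditional probability at least $1/2$. By \eqref{eq:pisier}, the supposed event has probability at most $2e^{-cx}$.

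Sum over $x_0\le x\le n$, and note that $\norm\xi_1\le n$ w.h.p. On $\Omega$, at least half of each $S_\ell$ is $\delta$-separated. Rounding the level down to a multiple of $n^{-3}$ gives (d) for $x\le n-2$. For larger $x$, use $Z\le2^n$.
\end{proof}

\subsection{Resampling the tightest constraints}

We first show that no row is nearly tight at two of the best configurations.

\begin{lemma}\label{lem:collision}
Fix $K$ and $W$. W.h.p.\ there is no multiple $\ell$ of $1/n$, with $|\ell|\le B+1$ and $Z_\ell\le K$, for which some row has field at most $\ell+W/n$ at two different points of $S_\ell$.
\end{lemma}

\begin{proof}
We bound the probability that the last row $g$ does this at a given level $\ell$, conditionally on $G_{m-1}$, and then sum over $\ell$ and multiply by $m$. We may assume $\Omega$ for $G_{m-1}$. Let $S'$ be the solution set of $G_{m-1}$ at level $\ell$, and put $C_3=8/\delta$. If $|S'|>n^{C_3}$, then half of $S'$ is $\delta$-separated, and $Z_\ell\le K$ has probability $O(n^{-4})$ by Lemma~\ref{lem:survive}(b). These levels contribute $o(1)$.

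The expected number of levels with $1\le|S'|\le n^{C_3}$ is $O(\log^2n)$. Indeed, with $y=n^{-1}\log^2n$, at most $ny+1$ of them lie within $y$ of the optimal margin of $G_{m-1}$. At each of the others $Z_{\ell+y}/Z_\ell\ge n^{-C_3}$ for $G_{m-1}$, which by \eqref{eq:decay} has superpolynomially small probability. It therefore suffices to prove the bound $O(n^{-1-c})$ at such a level. Note that all of $S'$ is good there.

If $|S'|\le n^{1/4}$, then \eqref{eq:overlap} gives the bound $C|S'|^2(W/n)^2=O(n^{-3/2})$.

If $|S'|>n^{1/4}$, write $g=zu+g^\perp$ with $u=u(G_{m-1})$. A point $\tau\in S'$ survives if and only if $z\ge z_\tau$, where $z_\tau=(\ell-h_{g^\perp}(\tau))/\chi(\tau)$. Let $z_{(1)}\le z_{(2)}\le\cdots$ be the sorted thresholds. If at most $K$ points survive and one of them has field at most $\ell+W/n$, then
\[
 z\in\bigl[z_{(k)},\,z_{(k)}+W/(\chi_0n)\bigr]\qquad\text{for some }k\le K.
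\]
Since $\sup_{[x,x+1]}\varphi\le C\Phi(x)^{1/2}$, this has probability at most $Cn^{-1}(\EE\Phi(z_{(K)}))^{1/2}$. Now $\EE\Phi(z_{(K)})$ is the probability that fewer than $K$ points survive, which is $O(n^{-\delta/8})$ by Lemma~\ref{lem:survive}(b).
\end{proof}

Fix $L$, and let $\pi$ be an independent uniform permutation of $\{1,\dots,L\}$. Put
\[
 Y_{i,j}=n(\kappa_{\pi(i),j}-\kappa_{L+1}),\qquad Q^\pi=\bigl(\ip{\sigma^{\pi(i)}}{\sigma^{\pi(i')}}/n\bigr)_{i,i'\le L}.
\]

\begin{lemma}\label{lem:uniform}
For every $J$, up to an error $o(1)$ in total variation, the $L$ vectors $(Y_{i,j}/Y_{i,J+1})_{j\le J}$ are independent sorted samples of $J$ uniform variables on $[0,1]$, and are independent of $\bigl((Y_{i,J+1})_{i\le L},Q^\pi\bigr)$.
\end{lemma}

\begin{proof}
Fix $\eps>0$ and write $\ell=\kappa_{L+1}$. There is $W$ such that, with $\eta=W/n$, the following hold with probability at least $1-\eps$ for large $n$:
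\begin{enumerate}
\item[(i)] $|\ell|\le B$, and $\kappa_{i,J+1}\le\ell+\eta$ for all $i\le L$;
\item[(ii)] no row has field at most $\ell+2\eta$ at two different points of $S_{\ell-\eta}$.
\end{enumerate}
Here (i) is Lemma~\ref{lem:apriori}(b). For (ii), apply Lemma~\ref{lem:collision} at the largest multiple of $1/n$ below $\ell-\eta$, with $3W+1$ in place of $W$ and with $K$ given by Lemma~\ref{lem:apriori}(d).

A \emph{pattern} consists of distinct configurations $\tau_0,\dots,\tau_L$ and disjoint sets $I_1,\dots,I_L$ of $J$ rows each. For a fixed pattern, the coordinates $x_a=h_a(\tau_i)$, $a\in I_i$, are independent standard normals. They are independent of the remaining data $R$, which consists of the other rows and of the components of $g_a$ orthogonal to $\tau_i$ for $a\in I_i$. Let $y_i$, $0\le i\le L$, be the smallest field at $\tau_i$ among the rows outside $\bigcup I_{i'}$. This is a function of $R$. Consider the box
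\[
 \mathcal B=\{x:\ y_0<x_a<y_i\text{ for all }1\le i\le L,\ a\in I_i\}.
\]
Call $R$ \emph{regular} if $|y_0|\le B$, if $0<y_i-y_0\le\eta$ for $1\le i\le L$, and if every $x\in\mathcal B$ produces a matrix with the following properties. Its best $L$ configurations are $\tau_1,\dots,\tau_L$ in some order, the next one is $\tau_0$ with margin $y_0$, and the $J+1$ smallest fields at $\tau_i$ are $(x_a)_{a\in I_i}$ and $y_i$.

A matrix lies in the event $\{R\text{ regular},\ x\in\mathcal B\}$ either for no pattern or for exactly $L!$ patterns, one for each value of $\pi$. On this event, given $R$, the density of $x$ is within a factor $1+O(1/n)$ of the uniform density on $\mathcal B$. So it suffices to show that (i) and (ii) imply this event for the pattern given by the best configurations and their $J$ tightest rows.

By (ii), the sets $I_i$ are disjoint. Moreover, a row in $I_i$ has field above $\ell+2\eta$ at every point of $S_{\ell-\eta}\setminus\{\tau_i\}$. Hence $y_0=\ell$, and $y_i$ is the $(J+1)$st smallest field at $\tau_i$. Moving $x$ within $\mathcal B$ changes every field by less than $\eta$. Configurations outside $S_{\ell-\eta}$ therefore keep a margin below $\ell$. At points of $S_{\ell-\eta}$, the only fields that change, apart from the $x_a$, stay above $\ell+\eta$. Thus $R$ is regular.
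\end{proof}

\subsection{Completing the proof}

By Lemma~\ref{lem:apriori}(b), every subsequence has a further subsequence along which the array $X_{i,j}=n(\kappa_{i,j}-\kappa_1)$ and the overlaps converge jointly in law. We use the same notation for the limits. Lemma~\ref{lem:uniform} holds exactly in the limit, since $Y_{i,1}>0$ there.

\paragraph{Independent Poisson processes.}
Fix $L$. By Lemma~\ref{lem:uniform} for all $J$, the ratios $(Y_{i,j}/Y_{i,1})_{i\le L,j\ge1}$ have the same law as the corresponding ratios for $L$ independent Poisson processes of rate $1$. Hence the limits $\vartheta_i=\lim_JJ/Y_{i,J+1}$ exist in $(0,\infty)$ almost surely, and the sequences
\[
 \Gamma_{i,j}=\vartheta_iY_{i,j}=\lim_{J\to\infty}JY_{i,j}/Y_{i,J+1}\qquad(j\ge1)
\]
are independent Poisson processes of rate $1$. Independence is preserved under almost sure limits, so $\Gamma$ is independent of $(\vartheta,Q^\pi)$. We have $\vartheta_i=\theta^{(\pi(i))}$, where
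\[
 \theta^{(i)}=\lim_{J\to\infty}\frac J{D_{i,1}+\dots+D_{i,J}}.
\]

\paragraph{Equality of the rates.}
Let $\psi$ be bounded and continuous on $\RR^J$. We apply Proposition~\ref{prop:key} with $L=1$, $F=\psi(D_{1,1},\dots,D_{1,J})$ and $F^1=\psi(D_{2,1},\dots,D_{2,J})$. Its hypothesis holds because w.h.p.\ all $\kappa_{i,j}$ with $i\le2$ and $j\le J+1$ are within $\eps$ of $\kappa_1$. We conclude that $(D_{1,j})_{j\ge1}$ and $(D_{2,j})_{j\ge1}$ have the same limit law. In particular, $\theta^{(1)}$ and $\theta^{(2)}$ have the same law.

Take $L=2$ in the previous step. Given $\vartheta$, we have $Y_{1,1}<Y_{2,1}$, that is $\pi(1)=2$, with probability $\vartheta_1/(\vartheta_1+\vartheta_2)$. For $\psi=\arctan$ it follows that
\[
 0=\EE\bigl[\psi(\theta^{(2)})-\psi(\theta^{(1)})\bigr]
 =\EE\,\frac{(\vartheta_1-\vartheta_2)(\psi(\vartheta_1)-\psi(\vartheta_2))}{\vartheta_1+\vartheta_2}.
\]
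Thus $\theta^{(1)}=\theta^{(2)}$ almost surely. For general $L$, given $\vartheta$, any two labels have the two largest values of $Y_{i,1}$ with positive probability. Hence all the $\theta^{(i)}$ are equal to a single random variable $\theta$.

\paragraph{The limit law.}
The permutation $\pi$ is now the ranking of the independent exponentials $\Gamma_{i,1}$. By R\'enyi's representation of their order statistics, the variables $\theta D_{i,j}$, $i\le L$, $j\ge0$, are independent $\mathrm{Exp}(1)$ variables $E_{i,j}$, and are independent of $(\pi,\theta,Q^\pi)$. They are therefore independent of $\theta$ and the overlaps.

Let $\theta_{n,J}=J/(D_{1,1}+\dots+D_{1,J})$ and $\bar E_J=(E_{1,1}+\dots+E_{1,J})/J$. We have shown that $(\theta_{n,J}D_{i,j})$ converges in law to $(E_{i,j}/\bar E_J)$ along the full sequence. Since $\bar E_J\to1$, a diagonal argument gives $J_n\to\infty$ such that $(\theta_nD_{i,j})$ converges in law to $(E_{i,j})$. Then $\theta_n/\theta_{n,J}$ converges in law to $\bar E_J$ for every $J$. So $\theta_n$ converges to $\theta$, jointly with the other variables, along each of the subsequences above. This proves tightness and the independence statement.

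If $\Gamma_1<\Gamma_2<\cdots$ is a Poisson process of rate $1$, then the variables $l\log(\Gamma_{l+1}/\Gamma_l)$ are independent and $\mathrm{Exp}(1)$. Hence, for fixed $L$ and jointly in $i\le L$,
\[
 n\theta_n(\kappa_i-\kappa_L)-\log L\longrightarrow-\log\Gamma_i+\log(\Gamma_L/L)\qquad\text{in law}.
\]
The points $-\log\Gamma_i$ form the Poisson process with intensity $e^{-x}dx$, and $\Gamma_L/L\to1$. We may thus take $b_n=\kappa_{L_n}+(\log L_n)/(n\theta_n)$ with $L_n\to\infty$ slowly enough. This proves Theorem~\ref{thm:margin}.

In the limit $X_{i,1}\sim-\theta^{-1}\log i$, so Lemma~\ref{lem:apriori}(d) gives $\theta\le C_1$. For $T<1/C_1$, the same lemma shows that $\sum_{i>L}e^{X_{i,1}/T}\to0$ in probability as $n\to\infty$ and then $L\to\infty$. The ranked weights therefore converge to the normalized sequence $(\Gamma_i^{-1/(\theta T)})_{i\ge1}$. This is the first half of Corollary~\ref{cor:gibbs}.\qed

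\section{Proof of Theorem \ref{thm:energy}}\label{sec:energy}

Fix $\kappa$ and $\alpha>\alpha_\star(\kappa)$, and put $p=\Phi(\kappa)$. We now rank configurations by increasing energy, breaking ties by the random order. Let
\[
 A_x=\{\sigma:\ H(\sigma)\le H_*+x\}.
\]
The constants $\delta$, $\chi_0$ and $C_1$ will be chosen afresh.

\subsection{The number of low-lying states}

\begin{lemma}\label{lem:extensive}
There is $f>0$ such that w.h.p.\ $fm\le H_*\le(p-f)m$.
\end{lemma}

\begin{proof}
For the upper bound, let $\sigma$ be the vector of signs of $\sum_ag_a$. It is independent of the centered rows, and its average field tends to $\sqrt{2/(\pi\alpha)}$. Hence $H(\sigma)/m\to\Phi(\kappa-\sqrt{2/(\pi\alpha)})<p$ in probability.

The lower bound uses a concentration argument of Talagrand \cite[Chapter 9]{Tal11}. Choose $\alpha'<\alpha''<\alpha$ such that $S_\kappa$ is w.h.p.\ empty with $m'=\lfloor\alpha'n\rfloor$ rows. For small $\eps>0$, let $V=\max(\log Z_\kappa(G_{m'}),\eps n)$, so that $\EE V=\eps n+o(n)$. Define $V_a$ in the same way with row $a$ deleted. Then $0\le V_a-V\le n$.

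Condition on the rows other than $a$, and let $S'$ be their solution set. If $|S'|\le e^{\eps n}$, then $V_a=V$. Otherwise $V_a-V\le\log(1/\mu)$, where $\mu$ is the fraction of $S'$ that satisfies row $a$. Choose $\delta'$ so that Hamming balls of radius $\delta'n$ have at most $e^{\eps n/2}$ points. For $2\le t\le e^{\eps n/8}$, a sample of $t$ independent uniform points of $S'$ is $\delta'$-separated with probability at least $1-t^{-2}$. If $\mu\le1/t$, then with probability at least $1/4$ no point of the sample survives. Lemma~\ref{lem:survive}(b) thus gives $\PP(\mu\le1/t)\le Ct^{-c}$. Since $V_a-V\le n$, it follows that $\PP(V_a-V\ge x)\le Ce^{-c'x}$ for all $x$, conditionally on the other rows.

The increments of the Doob martingale of $V$ therefore have a bounded conditional exponential moment. Bernstein's inequality gives $\PP(V\ge2\eps n)\le e^{-cn}$. With $m''=\lfloor\alpha''n\rfloor$ rows, a solution then exists with probability at most
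\[
 e^{-cn}+e^{2\eps n}(1-p)^{m''-m'},
\]
which is exponentially small if $\eps$ is small. If $H_*\le fm$, then deleting some $\lfloor fm\rfloor$ rows leaves a satisfiable system. A union bound over these rows finishes the proof for small $f$.
\end{proof}

We will use the following observation twice. By exchangeability, the set of rows violated by $\sigma^1(G_{m+k})$ is uniform given its size. So the number $V$ of the last $k$ rows that it violates is conditionally hypergeometric, with mean $kH_*(G_{m+k})/(m+k)$. Also,
\begin{equation}\label{eq:increment}
 H_*(G_{m+k})-H_*(G_m)\ge V.
\end{equation}

\begin{lemma}\label{lem:count}
\begin{enumerate}
\item[(a)] There is $C$ such that, for all $\delta$ and all integers $1\le x\le fm/9$, the probability that $H_*\ge fm$ and $A_x$ contains a $\delta$-separated set of size at least $e^{Cx/\delta}$ is at most $4e^{-x/2}$.
\item[(b)] For every $L$, the variable $H(\sigma^L)-H_*$ is tight.
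\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose that this event occurs, and append $k=\lceil8x/f\rceil\le m$ rows. Choose the point of the separated set with the largest average field on the new rows. By Lemma~\ref{lem:survive}(a), with probability at least $1/2$ this average is at least $c\sqrt{Cf}$. The centered new rows are independent of this choice. If $C$ is large, the chosen point then violates each new row with probability at most $f/16$. With probability at least $1/4$, we therefore have
\[
 H_*(G_{m+k})-H_*(G_m)\le x+fk/8\le fk/4.
\]
On the other hand, if $H_*(G_{m+k})\ge fm$, then $V$ has conditional mean at least $fk/2$. By \eqref{eq:increment} and Chernoff's bound, the last display and $H_*(G_{m+k})\ge fm$ hold together with probability at most $e^{-fk/16}\le e^{-x/2}$.

(b) Append $x$ rows. The new ground state lies in $A_x(G_m)$. By Lemma~\ref{lem:extensive}, $V\le(p-f/2)x$ with probability at least $1-e^{-cx}-o(1)$. If $|A_x(G_m)|<L$, the probability that some point of this set violates so few of the new rows is at most $Le^{-cx}$. Hence $\PP(|A_x|<L)\le2e^{-cx}+o(1)$ for large $x$.
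\end{proof}

Part (a), with $\delta$ small and then $x/n$ small, has the following consequence: for each $\eps>0$ there is $\eps'>0$ such that
\begin{equation}\label{eq:entropy}
 |A_{\eps'n}|\le e^{\eps n}\qquad\text{w.h.p.}
\end{equation}
Indeed, the balls of radius $\delta n$ around a maximal $\delta$-separated subset cover $A_{\eps'n}$.

\subsection{Isolation of the low-lying states}

Call $\sigma$ \emph{steep} if it satisfies \eqref{eq:steep}. The steep configurations form a $\delta$-separated set, because of two distinct steep configurations within distance $\delta n$, each would have larger energy than the other.

\begin{lemma}\label{lem:steep}
The constants $c,\delta$ in \eqref{eq:steep} and $\eps_0,c'>0$ can be chosen so that w.h.p., for all $0\le x\le\eps_0n$, all but an $e^{-c'\sqrt n}$ fraction of $A_x$ is steep.
\end{lemma}

\begin{proof}
Fix $\sigma$, let $E$ be the set of rows that it violates, and write $h_a=h_a(\sigma)$. Let $\mathcal G_\sigma$ be generated by $E$ and the components of the rows orthogonal to $\sigma$. Given $\mathcal G_\sigma$, the $h_a$ are independent, each a standard normal conditioned to lie on one side of $\kappa$.

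For $\tau$ at distance $k\le\delta n$ from $\sigma$, we have $h_a(\tau)=qh_a+w_a$, where $q=1-2k/n$ and $w_a$ is $\mathcal G_\sigma$-measurable. Put $d_a=\Phi((\kappa-w_a)/q)-p$. Given $\mathcal G_\sigma$, the difference $H(\tau)-H(\sigma)$ is a sum of independent variables in $[-1,1]$, with variance at most $C\sum_a|d_a|$ and mean
\[
 \mu_\tau=\frac1{1-p}\sum_{a\notin E}(d_a)_+-\frac1p\sum_{a\in E}(d_a)_-.
\]
Call $\sigma$ \emph{balanced} if $\mu_\tau\ge2c\sqrt{nk}$ and $\sum_a|d_a|\le C\sqrt{nk}$ for all such $\tau$. This event belongs to $\mathcal G_\sigma$. The constants $c,C$ will not depend on $\delta$. For small $\delta$, Bernstein's inequality and a union bound as in \eqref{eq:union} show that a balanced $\sigma$ fails to be steep with conditional probability at most $e^{-3c'\sqrt n}$.

\emph{Step 1: most balanced configurations are steep.} Fix an integer $e$, and let
\[
 S=\{\tau:H(\tau)\le e\},\qquad Z^+_\sigma=|\{\tau\in S:\ip\sigma\tau\ge0\}|.
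\]
The event $\{\sigma\in S\}$ belongs to $\mathcal G_\sigma$. Given $\mathcal G_\sigma$, raising any $h_a$ can only lower the energies of the configurations with $\ip\sigma\tau\ge0$, and it leaves $H(\sigma)$ unchanged. So $1/Z_\sigma^+$ is decreasing, and the event that $\sigma$ is not steep is increasing. By Lemma~\ref{lem:fkg},
\[
 \EE\sum_{\sigma\in S}\frac{\ind\{\sigma\text{ balanced, not steep}\}}{Z^+_\sigma}\le e^{-3c'\sqrt n}\,\EE\sum_{\sigma\in S}\frac1{Z_\sigma^+}.
\]
The last sum is at most $n+1$, by the Caro--Wei argument. Indeed, in a uniformly random order of $S$, it is the expected number of points that precede all other points with which they have nonnegative overlap. These points have pairwise negative overlaps, and $\RR^n$ contains at most $n+1$ such vectors. Now use $Z^+_\sigma\le|S|$, Markov's inequality and a union bound over $e\le m$. W.h.p., in every sublevel set, the fraction of configurations that are balanced but not steep is at most $e^{-c'\sqrt n}$.

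\emph{Step 2: w.h.p.\ all of $A_{\eps_0n}$ is balanced.} We may assume that $\norm G_{\rm op}\le C\sqrt n$. Let $D$ be the set of coordinates where $\sigma$ and $\tau$ differ, and put $v_a=k^{-1/2}\sum_{i\in D}g_{ai}\sigma_i$. Then $\sum_a(h_a^2+v_a^2)\le Cn$ and $w_a=(2k/n)h_a-2\sqrt{k/n}\,v_a$. Taylor's formula gives
\[
 \sum_a\bigl|d_a-2\varphi(\kappa)\sqrt{k/n}\,v_a\bigr|\le\frac{Ck}n\sum_a(1+h_a^2+v_a^2)\le Ck.
\]
In particular $\sum_a|d_a|\le C\sqrt{nk}$. If $\eps_0$ is small, then $|E|\le(p-f/2)m$ by Lemma~\ref{lem:extensive}, and so
\[
 \frac{m-|E|}{1-p}-\frac{|E|}p=\frac{pm-|E|}{p(1-p)}\ge2fm.
\]
Therefore $\mu_\tau\ge2c\sqrt{nk}$ for small $\delta$, provided that
\begin{equation}\label{eq:decorrelate}
 \Bigl|\sum_{a\notin E}(v_a)_+-\frac{m-|E|}{\sqrt{2\pi}}\Bigr|+\Bigl|\sum_{a\in E}(v_a)_--\frac{|E|}{\sqrt{2\pi}}\Bigr|\le\eps n
\end{equation}
for a small constant $\eps=\eps(\alpha,\kappa)$. It remains to prove \eqref{eq:decorrelate} for all $\sigma\in A_{\eps_0n}$ and $1\le|D|\le\delta n$.

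For fixed $\sigma$ and $D$, the vector $v$ is standard Gaussian in $\RR^m$. So for a deterministic set $E$, the left side of \eqref{eq:decorrelate} exceeds $\eps n/2$ with probability at most $e^{-3c_2n}$, for some $c_2>0$. Choose $\eps_0$ so small that $|A_{5\eps_0n}|\le e^{c_2n}$ w.h.p., by \eqref{eq:entropy}, and that changing $E$ in $\eps_0n$ places changes this left side by at most $\eps n/2$. The latter is possible because $\norm v^2\le Cn$.

Let $E_D(\sigma)$ be the set of rows violated by $\sigma$ when the columns in $D$ are replaced by zeros. For small $\eta$, w.h.p.\ no configuration has more than $\eps_0n/2$ fields within $\eta$ of $\kappa$, since the probability of this is at most $2^{n+m}\eta^{\eps_0n/2}$. Replacing the columns moves at most $C\delta n/\eta^2$ fields by more than $\eta$. Hence for small $\delta$, w.h.p.\ $|E_D(\sigma)\triangle E(\sigma)|\le\eps_0n$ for all $\sigma$ and $D$. In that case the set
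\[
 A^D=\{\sigma:\ |E_D(\sigma)|\le\min_\tau|E_D(\tau)|+3\eps_0n\}
\]
satisfies $A_{\eps_0n}\subseteq A^D\subseteq A_{5\eps_0n}$.

The sets $A^D$ and $E_D(\sigma)$ are independent of the columns in $D$. So the probability that $|A^D|\le e^{c_2n}$ and that some $\sigma\in A^D$ violates \eqref{eq:decorrelate}, with $E_D(\sigma)$ in place of $E$ and $\eps/2$ in place of $\eps$, is at most $e^{-2c_2n}$. For small $\delta$ there are at most $e^{c_2n}$ sets $D$. A union bound finishes the proof.
\end{proof}

By Lemmas~\ref{lem:count}(a) and~\ref{lem:steep}, together with $|A_x|\le2^n$ for $x$ of order $n$, there is $C_1$ such that
\begin{equation}\label{eq:growth}
 \lim_{x_0\to\infty}\liminf_{n\to\infty}\PP\bigl(|A_x|\le e^{C_1x}\text{ for all }x\ge x_0\bigr)=1.
\end{equation}
For fixed $x$, the size $|A_x|$ is thus tight, and w.h.p.\ all of $A_x$ is steep. This proves \eqref{eq:steep}.

\begin{lemma}\label{lem:energyapriori}
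Put $w=n^{-1}\log n$. There is $\chi_0>0$ such that for every fixed $x$ and $i$:
\begin{enumerate}
\item[(a)] w.h.p.\ $\chi(\sigma)\ge\chi_0$ for all $\sigma\in A_x$;
\item[(b)] w.h.p.\ no row has field within $3w$ of $\kappa$ at two different points of $A_x$;
\item[(c)] $M^+(\sigma^i)\to\infty$ in probability.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Use the rows $\Pi$, and order configurations of rows by adding rows that $\sigma$ satisfies and deleting rows that it violates. The weight $\omega_\sigma=1/|\{\tau:H(\tau)\le H(\sigma)\}|$ is increasing, and $\sum_\sigma\omega_\sigma\le\sum_{j\le2^n}1/j\le n+1$. Choose $\eta>0$ with $\Phi(\kappa-\eta)\ge p-f/4$, and let
\[
 \psi(h)=(h-\kappa)_+-(\kappa-\eta-h)_+.
\]
The sum $\sum_{g\in\Pi}\psi(h_g(\sigma))$ is increasing, and its mean is at least $m(\eta\Phi(\kappa-\eta)-\kappa)$. It is more than $\eta fm/8$ below its mean with probability at most $e^{-cn}$. By Lemma~\ref{lem:fkg} and \eqref{eq:depoisson}, the expected total weight of the configurations for which this happens in $G_m$ is exponentially small. Since $\omega_\sigma\ge1/|A_x|$ on $A_x$, w.h.p.\ it happens for no $\sigma\in A_x$. Now $h-\kappa\ge\psi(h)-\eta\ind\{h<\kappa\}$ and w.h.p.\ $H(\sigma)\le(p-f/2)m$ on $A_x$. Hence $\sum_ah_a(\sigma)\ge\eta fm/8$, which gives (a).

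(b) If $G'$ is $G$ with one row deleted, then $A_x(G)\subseteq A_{x+1}(G')\subseteq A_{x+2}(G)$. W.h.p.\ all pairs in $A_x(G)$ satisfy \eqref{eq:overlap}. Condition on $G'$, and take a union bound over such pairs in $A_{x+1}(G')$ and over the deleted row. The event in (b) fails with probability at most $CmK^2w^2+\PP(|A_{x+2}|>K)+o(1)$, for any $K$.

(c) Suppose that $M^+(\sigma^i)<J$ and $h_{m+1}(\sigma^i)\in[\kappa,\kappa+w]$. Then $\sigma^i$ is among the best $i$ configurations of $G_{m+1}$, and row $m+1$ is among the $J$ tightest rows that it satisfies. By exchangeability, $cw\,\PP(M^+(\sigma^i)<J)\le iJ/(m+1)$.
\end{proof}

\subsection{Detailed balance}

Put $\rho=M^-/(M^-+M^+)$, with $\rho=0$ if the denominator vanishes. By Lemma~\ref{lem:count}(b), every subsequence has a further subsequence along which
\[
 \bigl(H(\sigma^i)-H_*,\ \rho(\sigma^i),\ \chi(\sigma^i)\bigr)_{i\ge1}\longrightarrow(e_i,\rho_i,\chi_i)_{i\ge1}\qquad\text{in law}.
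\]
By \eqref{eq:growth}, $e_i\to\infty$ almost surely. The $N_j$ therefore converge as well, and we keep the same notation for their limits.

Let $\bd=(d_1,\dots,d_k)$ be a vector of nonnegative integers. A \emph{$\bd$-listing} is an integer $e$ together with an enumeration $\tau_1,\dots,\tau_k$ of the whole set $\{H\le e\}$ such that $H(\tau_i)=e-d_i$. There are at most $k!$ of them. For a function $F$ of the marks $(\rho(\tau_i),\chi(\tau_i))_{i\le k}$, let $\nu^n_\bd(F)$ be the expected sum of $F$ over all $\bd$-listings. The finite measures $\nu^n_\bd$ converge weakly to the measures $\nu_\bd$ defined in the same way from the limit. Under $\nu_\bd$, the symbols $\rho_i,\chi_i$ denote the marks of the $i$th listed point. We write $\mathbf 0_k$ for the zero vector of length $k$, and note that $\nu_{\mathbf 0_k}$ is symmetric.

\begin{lemma}\label{lem:balance}
Almost surely $0<\rho_i<1$ for all $i$. With $r_i=\rho_i/(1-\rho_i)$,
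\begin{equation}\label{eq:balance}
 \nu_\bd=r_1^{d_1}\cdots r_k^{d_k}\,\nu_{\mathbf 0_k}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\bd'$ be $\bd$ with $d_i$ increased by one. We claim that
\begin{equation}\label{eq:switch}
 \rho_i\,\nu_\bd=(1-\rho_i)\,\nu_{\bd'}.
\end{equation}
Let $F\ge0$ be continuous, and put $M=M^-+M^+$. Then $\nu_\bd^n(\rho_iF)$ is the expected sum of $F/M(\tau_i)$ over pairs consisting of a $\bd$-listing and a row $a$ with $h_a(\tau_i)\in[\kappa-w,\kappa)$. Up to $o(1)$, the quantity $\nu^n_{\bd'}((1-\rho_i)F)$ is the same sum over $\bd'$-listings and rows with $h_a(\tau_i)\in(\kappa,\kappa+w]$. Both sums are bounded, so we may discard events of vanishing probability.

For fixed $(e,\tau_1,\dots,\tau_k,a)$, reflect $g_a$ in the hyperplane $\{h_g(\tau_i)=\kappa\}$. This preserves Lebesgue measure, changes the Gaussian density by a factor $1+O(w)$, and moves each field of row $a$ by at most $2w$. On the event of Lemma~\ref{lem:energyapriori}(b), it lowers $H(\tau_i)$ by one, and it leaves the energy and the counts $M^\pm$ of every other point of $\{H\le e+1\}$ unchanged. All remaining configurations keep an energy above $e$. So the $\bd$-listing becomes a $\bd'$-listing with the same $M(\tau_i)$. The marks change by $o(1)$, by Lemma~\ref{lem:energyapriori}(c). Summing gives $\nu_\bd(\rho_iF)\le\nu_{\bd'}((1-\rho_i)F)$. The same reflection, applied to $\bd'$-listings, gives the reverse inequality.

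By \eqref{eq:switch}, $\nu_\bd(\rho_i=1)=0$ and $\nu_{\bd'}(\rho_i=0)=0$. Every point of the limit appears with positive depth in some listing, so all $\rho_i$ lie in $(0,1)$. Iterating \eqref{eq:switch} gives \eqref{eq:balance}.
\end{proof}

In particular, for given $k$ all the measures $\nu_\bd$ have the same null sets. To prove that a mark is almost surely the same for all points, it therefore suffices to show that its first two values agree almost everywhere under each $\nu_{\mathbf 0_k}$, $k\ge2$.

\begin{lemma}\label{lem:H}
Hypotheses (H1)--(H3) hold with $\ell=\kappa$.
\end{lemma}

\begin{proof}
We have already proved (H1). Since $\sigma^1(G_{m+1})\in A_1(G_m)$, (H3) follows from (H2). For (H2), we show that all $\chi_i$ are equal in every limit as above.

Fix $k$ and $s$. Append $k$ rows to $G$ one after another, shifting each by $s$ times the direction $u$ of the current matrix. Call the result $\widehat G$. By $k$ applications of Lemma~\ref{lem:hide}, $\widehat G$ is $o(1)$-close in total variation to $G_{m+k}$, up to the order of its rows. The new fields at $\sigma\in A_x(G)$ are $s\chi(\sigma)+o_\PP(1)$ plus independent standard normals.

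Keep $k$ fixed and let $s$ be large. Then $\sigma^1(G)$ is hit with probability at most $k\Phi(\kappa-s\chi_0)+o(1)$, and otherwise it remains first. Letting $s\to\infty$, we see that $\chi(\sigma^1(G_{m+k}))$ also converges in law to $\chi_1$.

Next fix $0<\eps<b$ and $x$, and take $k=\lceil1/\Phi(\kappa-sb)\rceil$. As $s\to\infty$,
\[
 k\Phi(\kappa-s(b+\eps))\to0,\qquad k\Phi(\kappa-s(b-\eps))\to\infty.
\]
So with probability tending to $1$ as $n\to\infty$ and then $s\to\infty$, the points of $A_x(G)$ with $\chi>b+\eps$ violate no new row, and those with $\chi\le b-\eps$ violate more than $x$ new rows. If a point of the first kind exists, then $\sigma^1(\widehat G)$ lies in $A_x(G)$ and is not of the second kind. Therefore
\[
 \PP(\chi_1\ge b-2\eps)\ge\PP\Bigl(\max_{i:\,e_i\le x}\chi_i>b+\eps\Bigr).
\]
As $b,\eps,x$ are arbitrary, $\chi_1$ stochastically dominates $\sup_i\chi_i$, so the two are equal almost surely. Hence $\chi_1\ge\chi_2$ almost everywhere under $\nu_{(1,0,\dots,0)}$. By \eqref{eq:balance} the same holds under $\nu_{\mathbf 0_k}$, and symmetry gives $\chi_1=\chi_2$.
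\end{proof}

\subsection{Completing the proof}

We can now apply Proposition~\ref{prop:key} to any bounded function $F$ of $(H(\sigma^i)-H_*,\rho(\sigma^i))_{i\le L}$. Here $F^j$ is obtained by raising the energy of $\sigma^j$ by one and ranking again. The hypothesis of the proposition holds because energies can only increase, and because a row whose fields are not within $w$ of $\kappa$ does not change $\rho$.

\paragraph{Equality of the ratios.}
Take $L=1$ and $F=\rho(\sigma^1)$, and average over the tie-breaking order. The case $N_0\ge2$ contributes zero by symmetry. If $N_0=1$, the new first configuration is uniform among $N_1+1$ candidates. In the limit we get
\[
 0=\EE\Bigl[\frac{\ind\{N_0=1\}}{N_1+1}\sum_{i:\,e_i=1}(\rho_i-\rho_1)\Bigr]
 =\sum_{k\ge2}\frac1{k\,(k-2)!}\int r_1(\rho_2-\rho_1)\,d\nu_{\mathbf 0_k},
\]
where we used \eqref{eq:balance} with $\bd=(1,0,\dots,0)$ on the event $N_1=k-1$. By symmetry, each integral equals
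\[
 -\frac12\int(r_1-r_2)(\rho_1-\rho_2)\,d\nu_{\mathbf 0_k}\le0.
\]
So all of them vanish, and all the $r_i$ are equal to a single random variable $r\in(0,\infty)$.

\paragraph{The limit law.}
Let $P_k=\PP(N_0=k\mid r)$. Take $k_0\ge1$ and $k=k_0+\dots+k_j$, and let $\bd$ have $k_i$ entries equal to $j-i$ for each $i$. There are $\prod_ik_i!$ $\bd$-listings if $(N_0,\dots,N_j)=(k_0,\dots,k_j)$, and none otherwise. Thus \eqref{eq:balance} gives
\begin{equation}\label{eq:multinomial}
 \PP(N_0=k_0,\dots,N_j=k_j\mid r)=k!\,P_k\prod_{i=0}^j\frac{r^{(j-i)k_i}}{k_i!}.
\end{equation}
In particular $\PP(N_0=k,\ N_1=\dots=N_j=0\mid r)=r^{jk}P_k$. This tends to $0$ as $j\to\infty$, because $e_{k+1}<\infty$. Hence $r<1$ almost surely.

Finally, take $L=k+1$ and $F=\ind\{N_0=k\}\psi(\rho(\sigma^1))$ with $\psi$ continuous. Raising a ground state when $N_0\ge2$ lowers $N_0$ by one. Raising the unique ground state when $N_0=1$ produces $N_1+1$ ground states. Raising any other configuration has no effect on $F$. Since $\psi$ is arbitrary, Proposition~\ref{prop:key} gives
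\[
 (k+1)P_{k+1}+\PP(N_0=1,\ N_1=k-1\mid r)=kP_k.
\]
By \eqref{eq:multinomial}, the middle term is $krP_k$. Hence $(k+1)P_{k+1}=(1-r)kP_k$, and $\sum_kP_k=1$ forces
\[
 P_k=\frac{(1-r)^k}{k\log(1/r)}.
\]
Substituting this into \eqref{eq:multinomial} gives \eqref{eq:rem} with $\beta=\log(1/r)\in(0,\infty)$. Along our subsequence, $\beta_n$ converges to $\beta$ jointly with the $N_j$. Every subsequence has a further subsequence of this kind, so Theorem~\ref{thm:energy} follows.

For $T<1/C_1$, the bound \eqref{eq:growth} shows that $\sum_{j>x}N_je^{-j/T}\to0$ in probability as $n\to\infty$ and then $x\to\infty$. This gives the second half of Corollary~\ref{cor:gibbs}.\qed

\end{document}
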